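# Stability of diffusion adaptation under randomly placed non-convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion adaptation can minimize a strongly convex sum of non-convex local costs if its step-size is small enough. When the local Hessians differ, the available guarantees scale with the spectral gap of the network, because they must cover every placement of the non-convex costs. This paper asks how much non-convexity a network absorbs when the placement is random. For large networks of arbitrary topology, we determine the critical amount within a universal factor. It is set by two indices of the Green matrix, which measure a loss of curvature spread over the network and the effect of rare concave pockets. When the first effect dominates, we also obtain the exact constant. On a ring of $N$ nodes, the critical step-size scales as $1/\log^2N$, whereas the spectral gap scales as $1/N^2$.

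***Index Terms*—** Diffusion adaptation, sum-of-non-convex cost, stability, random matrices.

## 1. INTRODUCTION

In diffusion adaptation, each node alternates a stochastic gradient step with an average over its neighborhood [1]. Zhang, Chen and Richard [2] studied this strategy for non-convex local costs with a strongly convex sum, a situation that also occurs in private optimization [3]. Their step-size condition involves neither the network nor the amount of non-convexity, but it assumes that the local gradients differ by a bounded amount. Their experiments, following [4], add random quadratic terms with zero sum to the local costs. Such costs violate that assumption, and the recursion can then diverge. This raises the question studied here: *how large can randomly placed non-convexity be before diffusion becomes unstable?*

Existing results treat a worst or a fixed placement. For decentralized gradient descent with $L$-smooth costs and a $c$-strongly convex average, Choi and Kim [5] prove that a step-size of order $c(1-\lambda_2)/L^2$ suffices, where $1-\lambda_2$ is the spectral gap. They also show that this is sharp on two nodes. Choi [6] gives a criterion for a fixed instance, and Liu and Low [7] use gradient tracking with repeated averaging. Analyses that go beyond the spectral gap [8, 9] exploit gradient noise that is redrawn at every iteration. Our perturbation is drawn only once, so a region that happens to be concave stays concave.

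The question is equivalent to locating the bottom of the spectrum of a random Schrödinger operator. On lattices and in Euclidean space, two mechanisms are well known: rare favorable regions [10, 11] and the self-energy shift [12]. On a general network, the noncommutative Khintchine inequality gives a sufficient condition that can lose a logarithmic factor. The general inequalities of [13, 14] reduce such losses by means of auxiliary matrix parameters.

In this paper, we prove matching sufficient and necessary conditions for arbitrary topologies (Theorems 1 and 2), and an asymptotically exact threshold (Theorem 3). We then compute the critical step-size of tori in every dimension. We borrow the Fock-space view of moment bounds from [14] and the capacitary truncation argument from Maz'ya [15]. The new ingredient is a choice of weights, based on truncated Green potentials, that makes the moment bound sharp on every network.

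**Notation.** Variables are real; complex ones are handled by stacking real and imaginary parts. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb 1$ is the all-one vector, and $e_k$ is a coordinate vector. The principal submatrix of $G$ on a set $B$ is $G_B$. We write $\mathcal A=A\otimes I_M$, and likewise $\mathcal Q$ and $\mathcal G$. The letter $C$ denotes large enough universal constants, and $x\lesssim y$ means $x\le Cy$.

## 2. DIFFUSION ADAPTATION WITH RANDOM NON-CONVEX COSTS

### 2.1. Model assumptions

A network of $N\ge2$ nodes seeks the minimizer $w^o\in\mathbb R^M$ of $\frac1N\sum_kJ_k$, where

$$J_k(w)=F_k(w)+\tfrac12w^\top D_kw,\qquad D_k=D_k^\top,\qquad \sum_kD_k=0. \tag{1}$$

The $F_k$ are strongly convex. The random matrices $D_k$ leave the global cost unchanged, but they may make every $J_k$ non-convex. Any strongly convex sum of quadratics has this form: give each $F_k$ the average Hessian.

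### 2.2. Diffusion adaptation and network indices

The adapt-then-combine recursion with step-size $\mu>0$ and gradient noise $s_{k,i}$ is

$$\psi_{k,i}=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\qquad w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}. \tag{2}$$

**A.1.** *Each $F_k$ is $C^2$, with $0\prec cI\preceq\nabla^2F_k\preceq\delta I$, and $\mu\delta\le1$.*

**A.2.** *The matrix $A=[a_{\ell k}]$ is symmetric and doubly stochastic, with $a_{kk}\ge1/2$. In particular $0\preceq A\preceq I$.*

**A.3.** *The perturbation has amplitude $\theta>0$ and follows one of these models.*

- *(a) Bounded: $(D_1,\dots,D_N)$ is exchangeable and $\|D_k\|\le\theta$.*
- *(b) Balanced signs: $N$ is even and $D_k=\theta\,\mathrm{diag}(\zeta^{(1)}_k,\dots,\zeta^{(M)}_k)$. The vectors $\zeta^{(j)}$ are independent and uniform among the zero-sum vectors in $\{\pm1\}^N$.*
- *(c) Gaussian: the $D_k$ have the same diagonal form. The $\zeta^{(j)}$ are independent copies of $\xi-\bar\xi\mathbb 1$, where $\xi\sim\mathcal N(0,I_N)$ and $\bar\xi$ is the average of its entries.*

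**A.4.** *Given the costs and the past, $s_{k,i}$ has mean zero and second moment at most $\sigma^2$.*

Model (a) includes fixed costs assigned to the nodes by a random permutation, and the $D_k$ need not commute. Model (b), a special case of (a), is Setting 1 of [2].

**D.1.** *Let $\beta=1-\mu c$, $T=1/(\mu c)$ and $Q=I-\beta A$. The Green matrix is*

$$G=AQ^{-1}=\sum_{t\ge1}\beta^{t-1}A^t.$$

*For $x\in\mathbb R^N$, put*

$$X(x)=G^{1/2}\mathrm{diag}(x)G^{1/2},\qquad [x]=\|X(x)\|,\qquad \lambda(x)=\lambda_{\max}(-X(x)).$$

The matrix $G$ is positive semidefinite and entrywise nonnegative. Its row sums equal $T$, and its diagonal entries $g_k=G_{kk}$ are at least $1/2$. The seminorm $[\cdot]$ is monotone on nonnegative vectors. It equals the spectral radius of $G\,\mathrm{diag}(x)$, so

$$[x]\le\max_m\sum_kG_{mk}|x_k|. \tag{3}$$

**D.2.** *For an integer $u\ge1$, the bulk index and the pocket index are*

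$$\Gamma=[g]^{1/2},\qquad \nu_u=\max_{B\ne\emptyset}\ \min\Big\{b,\sqrt{u/|B|}\Big\}\,\|G_B\|, \tag{4}$$

*where $b=1$ for bounded perturbations and $b=\sqrt u$ for Gaussian ones. We also set*

$$v^2=\frac{\max_kg_k}{\min_kg_k}\,\max_k\,(G^2)_{kk}.$$

If all $g_k$ are equal, then $\Gamma^2=Tg_1$. The index $\nu_u$ is a weighted form of the spectral profile [16].

**D.3.** *Let $\mathcal D=\mathrm{diag}(D_1,\dots,D_N)$. The perturbation is unstable if $\mathcal A(\beta I-\mu\mathcal D)$ has an eigenvalue larger than one.*

For an unstable perturbation and $\nabla^2F_k=cI$, the mean of (2) diverges geometrically from almost every initial state.

## 3. STABILITY ANALYSIS

The analysis has three steps. We first reduce stability to a bound on

$$\mathcal X=\mathcal G^{1/2}\mathcal D\,\mathcal G^{1/2}.$$

We then bound its scalar version from above and below for independent entries. Finally, we pass to zero-sum and matrix-valued perturbations.

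The first step is the Birman–Schwinger principle, and is close to the criterion of [6].

**Lemma 1 (Reduction).** *Assume A.1, A.2 and A.4, and fix the costs. The perturbation is unstable if and only if $\mu\lambda_{\max}(-\mathcal X)>1$. If $\mu\|\mathcal X\|\le\eta<1$ and all nodes start from $w_0$, then*

$$\frac1N\sum_k\mathbb E\|w_{k,i}-w^o\|^2\le4\rho^{2i}\|w_0-w^o\|^2+\frac{2\mu\sigma^2}{(1-\eta)c}+\frac{6\mu\,r^\top\mathcal Gr}{(1-\eta)^2cN}, \tag{5}$$

*where $\rho=1-(1-\eta)\mu c$ and $r=\mathrm{col}\{\nabla J_k(w^o)\}$.*

*Proof.* The first claim follows from

$$I-\mathcal A^{1/2}(\beta I-\mu\mathcal D)\mathcal A^{1/2}=\mathcal Q^{1/2}(I+\mu\mathcal X)\mathcal Q^{1/2}.$$

For the second, the stacked error at time $i$ is $\mathcal A^{1/2}x_i$, where $x_0=\mathbb 1\otimes(w_0-w^o)$ and

$$x_i=\Phi(x_{i-1})-\mu\mathcal A^{1/2}\mathrm{col}\{s_{k,i}\},$$

$$\Phi(x)=\mathcal Ax-\mu\mathcal A^{1/2}\mathrm{col}\big\{\nabla J_k\big(w^o+(\mathcal A^{1/2}x)_k\big)\big\}.$$

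The matrix $\mu\mathcal A^{1/2}\mathcal D\mathcal A^{1/2}$ lies between $-\eta\mathcal Q$ and $\eta\mathcal Q$. By A.1, the symmetric Jacobian of $\Phi$ therefore satisfies

$$-\eta I\preceq\Phi'\preceq I-(1-\eta)\mathcal Q\preceq\rho I.$$

Since $\eta\le\rho$, the map $\Phi$ is a $\rho$-contraction. Its fixed point $x^*$ obeys

$$\mathbb E\|x_i-x^*\|^2\le\rho^{2i}\|x_0-x^*\|^2+\mu^2N\sigma^2/(1-\rho).$$

Integrating $\Phi'$ from $0$ to $x^*$ gives

$$(1-\eta)\,x^{*\top}\mathcal Qx^*\le x^{*\top}\Phi(0)\le\mu\,(r^\top\mathcal Gr)^{1/2}(x^{*\top}\mathcal Qx^*)^{1/2}.$$

As $Q\succeq\mu cI$, we obtain $\|x^*\|^2\le\mu\,r^\top\mathcal Gr/((1-\eta)^2c)$. Two applications of $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ give (5). ∎

The next lemma is deterministic.

**Lemma 2 (Truncated Potentials).** *Let $n\ge0$ be a vector with $\sum_kn_k\le u$, and set $m_k=\min\{(Gn)_k,b\nu_u\}$. Then $[m]\le288\,\nu_u^2$.*

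*Proof.* Write $\nu=\nu_u$ and $h=Gn$. We use the Dirichlet form

$$\mathcal E(\phi,\phi')=\phi^\top Q\phi'=(1-\beta)\sum_k\phi_k\phi'_k+\frac\beta2\sum_{k,\ell}a_{k\ell}(\phi_k-\phi_\ell)(\phi'_k-\phi'_\ell),$$

and abbreviate $\mathcal E(\phi)=\mathcal E(\phi,\phi)$. Since $Q^{-1}=I+\beta G$ and $\|G_B\|\ge1/2$, every $\phi$ and every nonempty $B$ satisfy

$$\sum_{k\in B}\phi_k^2\le\|(Q^{-1})_B\|\,\mathcal E(\phi)\le3\|G_B\|\,\mathcal E(\phi). \tag{6}$$

Fix $0<t\le b\nu$ and take $\phi=\min\{h,t\}$. Termwise comparison gives

$$\mathcal E(\phi)\le\mathcal E(\phi,h)=\phi^\top An\le tu.$$

Applying (6) and (4) to $B=\{h\ge t\}$, we get

$$|B|/u\le(3\nu/t)\max\Big\{1/b,\sqrt{|B|/u}\Big\}.$$

Whichever term attains the maximum, it follows that $|\{h\ge t\}|\le9u\nu^2/t^2$. Hence, for every nonempty set $B$,

$$\sum_{k\in B}m_k\le\int_0^{b\nu}\min\Big\{|B|,\frac{9u\nu^2}{t^2}\Big\}dt\le\min\Big\{b\nu|B|,\,6\nu\sqrt{u|B|}\Big\}\le\frac{6\nu^2|B|}{\|G_B\|}. \tag{7}$$

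Now let $f\in\mathbb R^N$. For $j\in\mathbb Z$, put

$$f^{(j)}=\min\{(|f|-2^j)_+,2^j\},\qquad B_j=\{|f|\ge2^{j+1}\}.$$

The $f^{(j)}$ are nonnegative nondecreasing functions of $|f|$, and they sum to $|f|$. Their cross energies are thus nonnegative, so $\sum_j\mathcal E(f^{(j)})\le\mathcal E(|f|)\le\mathcal E(f)$. Since $f^{(j)}=2^j$ on $B_j$, (6) and (7) give

$$\sum_km_kf_k^2\le\sum_j4^{j+2}\sum_{k\in B_j}m_k\le288\,\nu^2\sum_j\mathcal E(f^{(j)})\le288\,\nu^2\mathcal E(f).$$

Finally, for $f=G^{1/2}z$ we have $\mathcal E(f)=z^\top Az\le\|z\|^2$. ∎

In the next two lemmas, $\xi$ has independent uniform $\pm1$ entries or independent standard Gaussian entries, with the corresponding value of $b$. We write $X=X(\xi)$.

**Lemma 3 (Moment Bounds).** *For every integer $p\ge1$,*

$$\mathbb E\,\mathrm{tr}\,X^{2p}\le N\Big(\min\big\{3\Gamma+48\nu_p,\ \Gamma+3\sqrt p\,v\big\}\Big)^{2p}. \tag{8}$$

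*Proof.* Let $\mathcal P$ be the space of $\mathbb R^N$-valued polynomials in $\xi$ of degree at most $p$, with the $L^2$ norm. Let $\Lambda$ be the norm of multiplication by $X$ followed by orthogonal projection onto $\mathcal P$. Starting from a constant vector, the first $p$ multiplications stay in $\mathcal P$. Thus

$$\mathbb E\,\mathrm{tr}\,X^{2p}=\sum_k\mathbb E\|X^pe_k\|^2\le N\Lambda^{2p}.$$

The operator is self-adjoint on $\mathcal P$, so it suffices to bound its quadratic form.

Expand $z\in\mathcal P$ as $\sum_nz_nH_n$ in the orthonormal Walsh basis, indexed by $n\in\{0,1\}^N$, or Hermite basis, indexed by $n\in\mathbb Z_{\ge0}^N$. Only indices with $\sum_kn_k\le p$ occur. With $f_n=G^{1/2}z_n$, the three-term recurrence gives

$$\mathbb E\,z^\top Xz=2\sum_{n,k}\sqrt{n_k+1}\,f_n(k)f_{n+e_k}(k),$$

where terms with an inadmissible index are zero.

Choose $a>0$ and positive vectors $x_n$. Define $y_n(k)=n_k/x_{n-e_k}(k)$, with $y_n(k)=0$ if $n_k=0$. Then

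$$2\sqrt{n_k+1}\,|f_n(k)f_{n+e_k}(k)|\le\frac{x_n(k)}a f_n(k)^2+a\,y_{n+e_k}(k)f_{n+e_k}(k)^2.$$

Summing over $n$ and $k$ yields

$$\Lambda\le\max_n\,[\,x_n/a+a\,y_n\,]. \tag{9}$$

Let $\pi_n(k)=n_k/(Gn)_k$ on the support of $n$, and zero elsewhere. On that support, the nonnegative matrix $G\,\mathrm{diag}(\pi_n)$ has the positive eigenvector $Gn$, with eigenvalue one. Hence $[\pi_n]\le1$.

*First bound.* Take $x_n(k)=g_k+\min\{(Gn)_k,b\nu_p\}$. Lemma 2 with $u=p$ gives $[x_n]\le\Gamma^2+288\nu_p^2$. Moreover,

$$x_{n-e_k}(k)\ge\min\{(Gn)_k,b\nu_p\}.$$

In the Gaussian case, the singletons in (4) show that $(Gn)_k\le p\max_\ell g_\ell\le b\nu_p$, so $y_n\le\pi_n$. In the sign case, $n$ is the indicator of a set $S$ with $|S|\le p$. Then $y_n\le\pi_n+n/\nu_p$, and $[n]=\|G_S\|\le\nu_p$. In both cases $[y_n]\le2$. Optimizing $a$ in (9) gives

$$\Lambda\le2\sqrt{2(\Gamma^2+288\nu_p^2)}\le3\Gamma+48\nu_p.$$

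*Second bound.* Take $x_n=g+Gn$, so that $y_n=\pi_n$. By (3),

$$[Gn]\le\max_m(G^2n)_m\le pv^2.$$

For nonnegative vectors $x$ and $y$, the quantity $[x+y]$ is the norm of a $2\times2$ block Gram matrix whose diagonal blocks have norms $[x]$ and $[y]$. Therefore

$$[x+y]\le\max\{[x],[y]\}+\|\mathrm{diag}(x)^{1/2}G\,\mathrm{diag}(y)^{1/2}\|.$$

Let $x=g/a$ and $y=a\pi_n$. Since $\pi_n(k)\le1/g_k$ and $\pi_n$ has at most $p$ nonzero entries, the last matrix has squared Frobenius norm

$$\sum_k\pi_n(k)\sum_\ell g_\ell G_{\ell k}^2\le pv^2.$$

With $a=\max\{\Gamma,\sqrt p\,v\}$, inequality (9) now gives $\Lambda\le a+\sqrt p\,v+pv^2/a\le\Gamma+3\sqrt p\,v$. ∎

**Lemma 4 (Lower Bounds).** *Let $u\ge1$ be an integer.*

*(i) For every $f\in\mathbb R^N$ and every nonempty $B$, with probability at least $e^{-u}/C$,*

$$-\sum_k\xi_kf_k^2\ge C^{-1}\min\Big\{b,\sqrt{u/|B|}\Big\}\sum_{k\in B}f_k^2.$$

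*(ii) With probability at least $e^{-u}/C$, we have $\lambda(\xi)\ge(\Gamma+\nu_u)/C$.*

*(iii) For $s\ge1$, with probability at least $1-e^{-s}$, we have $\lambda(\xi)\ge\Gamma-C\sqrt s\,v$.*

*(iv) A vector $\zeta$ from A.3(b) or A.3(c) can be coupled with $\xi$ so that $\lambda(\zeta)\ge\lambda(\xi)-Z$, where $Z\ge0$ and $\mathbb E\{Z\mid\xi\}\le2T|\bar\xi|$.*

*Proof.* A scalar or vector sum $Y=\sum_k\xi_kc_k$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality then gives

$$\mathbb P\big\{\|Y\|\ge\tfrac12(\mathbb E\|Y\|^2)^{1/2}\big\}\ge3/16. \tag{10}$$

(i) In the Gaussian case, the sum is normal, with standard deviation at least $|B|^{-1/2}\sum_Bf_k^2$. It is at least $\sqrt u$ standard deviations with probability at least $e^{-u}/C$.

For signs, split $B$ into $R=\min\{\lceil u/3\rceil,|B|\}$ groups of size at most $2|B|/R$. By (10) and symmetry, with probability at least $3/32$ a given group $P$ contributes at least

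$$\tfrac12\sqrt{R/(2|B|)}\sum_{k\in P}f_k^2.$$

The complement of $B$ contributes a nonnegative amount with probability at least $1/2$. These events are independent, and $(3/32)^R\ge(3/32)e^{-u}$.

(ii) Let $B$ attain the maximum in (4), and let $z$ be a unit leading eigenvector of $X(\mathbb 1_B)$. For $f=G^{1/2}z$ we have $\sum_Bf_k^2=\|G_B\|$. Part (i) then gives $\lambda(\xi)\ge\nu_u/C$ with the required probability.

Next, $\mathbb EX^2=X(g)$, so some unit vector $z$ satisfies $\mathbb E\|Xz\|^2=\Gamma^2$. By (10) and the symmetry of $\xi$, we have $\lambda(\xi)\ge\Gamma/2$ with probability at least $3/32$. The claim follows by using the larger of the two bounds.

(iii) The function $\lambda$ is convex, and it is $v$-Lipschitz by (3). For such a function, Gaussian concentration and Talagrand's inequality for signs [17] state that

$$\mathbb P\{|\lambda-\mathbb E\lambda|>tv\}\le Ce^{-t^2/C}.$$

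With $z$ as in the preceding paragraph, put $y=z-Xz/\Gamma$. Odd moments vanish, so

$$\mathbb E\{-y^\top Xy\}=2\Gamma,\qquad\mathbb E\|y\|^2=2,\qquad\mathbb E\|y\|^4\le32.$$

By Cauchy–Schwarz, $2\Gamma\le\mathbb E\{\lambda\|y\|^2\}\le2\,\mathbb E\lambda+Cv$. The concentration bound completes the proof of (iii).

(iv) In the Gaussian case, take $\zeta=\xi-\bar\xi\mathbb 1$. For signs, flip a uniformly chosen set of $N|\bar\xi|/2$ majority entries; by symmetry, the result is uniform among balanced vectors. In both cases $\mathbb E\{|\zeta_k-\xi_k|\mid\xi\}\le2|\bar\xi|$. Let $z$ be a unit leading eigenvector of $-X$ and let $f=G^{1/2}z$. Since $\|f\|^2\le T$, we may take $Z=\sum_k|\zeta_k-\xi_k|f_k^2$. ∎

These lemmas give the main results.

**Theorem 1 (Stability).** *Under A.1 to A.4, let $u\ge\log(NM)$ be an integer. If*

$$\mu\theta\,(\Gamma+\nu_u)\le1/C, \tag{11}$$

*then (5) holds with $\eta=1/2$, with probability at least $1-e^{-u}$ over the perturbation.*

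*Proof.* Let $\Lambda=3\Gamma+48\nu_u$. We claim that

$$\mathbb E\|\mathcal X\|^{2u}\le NM(4\theta\Lambda)^{2u}. \tag{12}$$

Markov's inequality then gives $\|\mathcal X\|\le4e\theta\Lambda$, except with probability $NMe^{-2u}\le e^{-u}$. Lemma 1 concludes.

In model (c), $\mathbb E\{\xi\mid\zeta\}=\zeta$. Thus (12) follows from Jensen's inequality and Lemma 3, applied to each of the $M$ coordinates.

In model (a), exchangeability lets us fix $D_1,\dots,D_N$ and assign them by a uniform permutation $\tau$. As in Hoeffding's classical argument, we compare with sampling with replacement. Draw independent uniform indices $I_1,\dots,I_N$. For each value that occurs, select one of its positions $k$ uniformly and set $\tau(k)=I_k$. Complete $\tau$ uniformly to a permutation.

By symmetry, $\tau$ is uniform. Given $\tau$, the index $I_k$ equals $\tau(k)$ with probability $\alpha=1-(1-1/N)^N$, and is otherwise uniform among the other values. Since $\sum_kD_k=0$,

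$$\mathbb E\{D_{I_k}\mid\tau\}=\frac{N\alpha-1}{N-1}D_{\tau(k)},\qquad\frac{N\alpha-1}{N-1}=1-\Big(1-\frac1N\Big)^{N-1}\ge\frac12.$$

Jensen's inequality therefore replaces $D_{\tau(k)}$ by $D_{I_k}$, at the cost of a factor $2^{2u}$ in the moment. These matrices are independent and centered. Symmetrization replaces them by $\xi_kD_{I_k}$, with independent signs $\xi_k$, at the same cost.

Fix $E_k=D_{I_k}$. The expected trace of the $2u$-th power of the resulting matrix is

$$\sum_{k_1,\dots,k_{2u}}\mathbb E\{\xi_{k_1}\cdots\xi_{k_{2u}}\}\,G_{k_1k_2}\cdots G_{k_{2u}k_1}\,\mathrm{tr}(E_{k_1}\cdots E_{k_{2u}}).$$

All coefficients of the traces are nonnegative, and each trace is at most $M\theta^{2u}$. The sum is thus at most $M\theta^{2u}\,\mathbb E\,\mathrm{tr}X^{2u}$, and Lemma 3 gives (12). ∎

**Theorem 2 (Instability).** *Under A.1, A.2, and A.3(b) or A.3(c), let $u\ge1$ be an integer. If*

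$$\mu\theta\,(\Gamma+\nu_u)\ge C\qquad\text{and}\qquad N\ge Cu\,\theta^2/c^2, \tag{13}$$

*then the perturbation is unstable with probability at least $1-(1-e^{-u}/C)^M$.*

*Proof.* Let $C_1$ be the constant of Lemma 4(ii). For a large enough $C_2$,

$$\mathbb P\big\{|\bar\xi|>C_2\sqrt{u/N}\big\}\le2e^{-C_2^2u/2}\le e^{-u}/(2C_1).$$

In Lemma 4(iv), $Z\le4T|\bar\xi|$ with conditional probability at least $1/2$. Hence, with probability at least $e^{-u}/(4C_1)$,

$$\mu\theta\,\lambda(\zeta)\ge\frac{\mu\theta(\Gamma+\nu_u)}{C_1}-4C_2\frac\theta c\sqrt{\frac uN}>1.$$

The $M$ coordinates are independent. By Lemma 1, one such coordinate suffices for instability. ∎

Multiplying $u$ by a constant changes $\nu_u$ by at most a constant factor. Theorems 1 and 2 therefore identify

$$\theta^*=\frac1{\mu(\Gamma+\nu_u)},$$

within a universal factor, as the amplitude at which the probability of instability reaches a small level $e^{-u}\le1/(NM)$. This holds for every topology that meets the size condition in (13). Some size condition is needed for the converse, because the zero-sum constraint itself prevents fluctuations of the network-wide average.

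The last term of (5) can also be bounded without a spectral gap. Suppose that the $F_k$ share a fixed minimizer $w^o$, as in the experiments of [2]. The vectors $r_k=D_kw^o$ are exchangeable with zero sum, so $\mathbb E\,r_k^\top r_\ell\le0$ for $k\ne\ell$. Hence $\mathbb E\,r^\top\mathcal Gr\le\theta^2\|w^o\|^2\,\mathrm{tr}\,G$. Testing $X(g)$ on $\mathbb 1$ gives $\Gamma^2\ge T\,\mathrm{tr}\,G/N$. For $\eta=1/2$, the last term of (5) thus has mean at most $24(\mu\theta\Gamma)^2\|w^o\|^2$.

When the bulk index dominates, the universal factor can be removed.

**Theorem 3 (Exact Threshold).** *Under A.1, A.2, A.4, and A.3(b) or A.3(c), let $u\ge\log(NM)$ be an integer and let $\epsilon\in(0,1)$. If $Cuv^2\le\epsilon^3\Gamma^2$, then with probability at least $1-e^{-u}$,*

$$(1-\epsilon)\theta\Gamma\le\lambda_{\max}(-\mathcal X)\le\|\mathcal X\|\le(1+\epsilon)\theta\Gamma.$$

*On this event, (5) holds if $\eta=(1+\epsilon)\mu\theta\Gamma<1$, and the perturbation is unstable if $(1-\epsilon)\mu\theta\Gamma>1$.*

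*Proof.* Choose an integer $p\lesssim u/\epsilon$ such that $N(1+\epsilon/8)^{-2p}\le e^{-5u}$. Each of the following inequalities fails with probability at most $e^{-5u}$:

$$[\xi]\le(1+\epsilon/8)(\Gamma+3\sqrt p\,v)\le(1+\epsilon/2)\Gamma,$$

$$\lambda(\xi)\ge(1-\epsilon/2)\Gamma,\qquad T|\bar\xi|\le\epsilon\Gamma/2.$$

The first follows from Lemma 3 and Markov's inequality, and the second from Lemma 4(iii). The third follows from the sub-Gaussian tail of $\bar\xi$ and the bound $T/\sqrt N\le v$.

In model (c), centering changes $X$ by a matrix of norm $T|\bar\xi|$. In model (b), $\zeta$ has the law of $\xi$ conditioned on an event of probability at least $1/(N+1)$. A union bound over the coordinates gives a failure probability of at most $3(N+1)Me^{-5u}\le e^{-u}$. Lemma 1 gives the last assertion. ∎

On a vertex-transitive network, the boundary $\mu\theta\Gamma=1$ reads

$$\mu\theta^2G_{kk}=c. \tag{14}$$

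Random non-convexity thus consumes an amount of curvature equal to $\mu\theta^2$ times the discounted number of returns of the random walk.

## 4. EXAMPLES

**Comparison with the spectral gap.** On a connected network,

$$\|G_B\|\le\min\{T,(1-\lambda_2)^{-1}\}+T|B|/N.$$

For bounded perturbations, it follows that

$$\mu\theta(\Gamma+\nu_u)\lesssim\sqrt{\frac{\mu\theta^2}{c(1-\lambda_2)}}+\frac\theta c\sqrt{\frac uN}.$$

On large networks, (11) therefore always allows the scaling found in [5]. It can allow much more.

**Tori.** Consider the $d$-dimensional torus with $N$ nodes and even side length. Let $a_{kk}=1/2$, and give each neighbor the weight $1/(4d)$. In the rest of this section, constants may depend on $d$. Put $\kappa=\theta/c$ and

$$T^*=\kappa^2+\kappa(\log N)^{2/d}+(\kappa^2\log N)^{2/d}.$$

**Corollary 1 (Critical Step-Size).** *Assume A.1 and A.4, and fix $d$. Let $N\to\infty$, with $M\le N$ and $C_d\le\kappa\le N^{o(1)}$, where $C_d$ is large enough.*

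- *If $\mu c\le1/(C_dT^*)$, then under A.3(a), (5) holds with $\eta=1/2$ with probability tending to one.*
- *If $\mu c\ge C_d/T^*$, then under A.3(b), the perturbation is unstable with probability tending to one.*

*Proof.* We use the standard estimate $q(t)=(A^t)_{kk}\lesssim t^{-d/2}+1/N$. Let $u=\lceil2\log N\rceil$.

*Stability.* We have $g_k\lesssim\gamma(T)+T/N$, where $\gamma(T)$ equals $\sqrt T$ for $d=1$, $\log(2T)$ for $d=2$, and $1$ for $d\ge3$. Also,

$$\|G_B\|\le\sum_{t\ge1}\beta^{t-1}\min\{1,|B|q(t)\}.$$

For $d\le3$, the inequality $\min\{1,x\}\le\sqrt x$ bounds this sum by a constant times $\sqrt{|B|}\,(T^{1-d/4}+T/\sqrt N)$. For $d\ge4$, splitting at $t=|B|^{2/d}$ bounds it by a constant times $|B|^{2/d}+T|B|/N$. Since $\mu\theta=\kappa/T$,

$$\mu\theta(\Gamma+\nu_u)\lesssim\kappa\Big(\sqrt{\gamma(T)/T}+\sqrt u\,T^{-d/4}+u^{2/d}/T+\sqrt{u/N}\Big).$$

This is small when $T\ge C_dT^*$; for $d=2$, use $\log T^*\lesssim u$. Theorem 1 then applies.

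*Instability.* Now $T\le T^*/C_d=N^{o(1)}$. In Lemma 4(iv), $\mathbb EZ\le2T/\sqrt N=o(T/\kappa)$. It therefore suffices to show that $\lambda(\xi)\ge2T/\kappa$ with probability tending to one.

For an integer $1\le\ell\le\sqrt T$, let $\phi(k)=(\ell-\|k-k_0\|_\infty)_+$. Then $\|\phi\|^2\gtrsim\ell^{d+2}$ and $\mathcal E(\phi)\lesssim\ell^d$. The vector $z=A^{1/2}Q^{1/2}\phi/\sqrt{\mathcal E(\phi)}$ has norm at most one, and

$$f=G^{1/2}z=A\phi/\sqrt{\mathcal E(\phi)}.$$

This function is supported on at most $(2\ell+1)^d$ nodes. Since $A\phi\ge\phi/2$, it satisfies $\|f\|^2\gtrsim\ell^2$.

At least $\sqrt N$ translates of $f$ have disjoint supports. Apply Lemma 4(i) to each one, at level $\lfloor\frac14\log N\rfloor$. The events are independent and have probability at least $N^{-1/4}/C$, so one of them occurs with probability tending to one. Taking $\ell=\lfloor\sqrt T\rfloor$ and $\ell=\lfloor\min\{\sqrt T,u^{1/d}\}\rfloor$ gives

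$$\lambda(\xi)/T\gtrsim\min\big\{1,\ \sqrt u\,T^{-d/4}+u^{2/d}/T\big\}.$$

This proves the claim if the second or third term of $T^*$ is the largest, and also if $T\le u^{2/d}$.

In the remaining case, $d\ge3$, $T\to\infty$ and $T\le3\kappa^2/C_d$. We then have

$$v^2=\sum_{t\ge2}(t-1)\beta^{t-2}q(t)\lesssim\sqrt T+T^2/N,\qquad\Gamma^2\ge T/2. \tag{15}$$

Thus $v=o(\Gamma)$. Lemma 4(iii) gives $\lambda(\xi)\ge\Gamma/2\ge2T/\kappa$ with probability tending to one. ∎

The resulting orders of magnitude are as follows.

| Network | Critical $1/(\mu c)$, random placement | Spectral-gap requirement |
|---|---|---|
| Ring | $\kappa^4\log^2N$ | $\kappa^2N^2$ |
| Torus, $d=2$ | $\kappa^2\log N$ | $\kappa^2N$ |
| Torus, $d=3$ | $\kappa^2+(\kappa^2\log N)^{2/3}$ | $\kappa^2N^{2/3}$ |
| Torus, $d\ge4$ | $\kappa^2+\kappa(\log N)^{2/d}$ | $\kappa^2N^{2/d}$ |

The estimates (15) hold for all $T$ when $d\ge3$. Theorem 3 therefore shows that (14) is the asymptotically exact boundary on these tori whenever $M\le N$ and $\log^2N\ll1/(\mu c)\ll N/\log N$.

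## 5. CONCLUSION

We determined how much randomly placed non-convexity diffusion adaptation tolerates on a large network. The critical amplitude is of order $1/(\mu(\Gamma+\nu_u))$, and it is asymptotically $1/(\mu\Gamma)$ in the regime of Theorem 3. On tori, no fixed step-size is safe for all network sizes, but the required decrease is only polylogarithmic. The analysis assumes symmetric weights with $a_{kk}\ge1/2$ and quadratic perturbations, and the general converse requires the size condition in (13). Directed networks and non-quadratic perturbations are not covered.
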